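# Cube-root iteration bounds for two-easy-block methods on the Lovász and Schrijver theta problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large instances of the $\theta$- and $\theta_+$-problems of a graph are solved by methods that alternate between spectral and entrywise matrix operations. We ask how many alternations are necessary. We allow arbitrary operations of both kinds, and arbitrary stepsize and scaling rules, but require the method to be deterministic and to ignore the vertex labels. On vertex-transitive graphs with at most $n$ vertices, we show that the optimal number of iterations for relative accuracy $\varepsilon\in[n^{-1/2},1]$ is $(n/\varepsilon)^{1/3}$, up to a factor $n^{o(1)}$. On arbitrary graphs and for fixed $\varepsilon$, it is $n^{1/3+o(1)}$, provided that the method is given the vertex orbits of the automorphism group. The lower bound is unconditional and persists for every constant approximation factor. The matching upper bounds use polynomially many matrix operations per iteration. We also give a dynamically scaled method that needs no orbits, uses one eigendecomposition per iteration, and takes $\tilde O(n^{1/2}\varepsilon^{-5/2})$ iterations on every graph.

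## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$. We write $J$ for the all-ones matrix and $\circ$ for the entrywise product. For a graph $G$ with $n\ge2$ vertices and adjacency matrix $A$, consider the problem

$$\vartheta(G):=\max\{\langle J,X\rangle:\ X\succeq0,\ \operatorname{tr}X=1,\ X\in\mathcal K\}.\tag{1}$$

If $\mathcal K\subseteq\mathcal S^n$ consists of the matrices vanishing on the edges, then $\vartheta$ is the Lovász function $\theta$ [14]. If nonnegativity of the entries is also required, then $\vartheta$ is Schrijver's function $\theta_+\le\theta$ [21]. Every statement about $\vartheta$ applies to both.

Monteiro, Ortiz and Svaiter [15] solve (1) by splitting its constraints into two "easy" blocks, one handled by an eigendecomposition and the other entry by entry. The methods of [19, 22] alternate between the same two kinds of operations. The comparison with [22] in [15] is based on iteration counts, and these vary widely. Some instances take about 200 iterations, while others are unsolved after 20,000. The adaptive stepsize and dynamic scaling of [15] reduce the counts considerably, which raises the question of how far any such refinement can go.

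Oracle lower bounds [16, 17] do not answer this question. They hide the problem data from the method, whereas here the graph is explicit and both projections are known in closed form. The closest earlier work is in graph theory. Lichter, Ponomarenko and Schweitzer [12] study *walk refinement*, which alternately closes a space of matrices under the ordinary and the entrywise product. They show that it stabilizes within $2n$ rounds and that linearly many rounds can be necessary (see also [7, 8]). The stable space contains optimal solutions of (1), a fact that underlies symmetry reduction [2, 18]. Qian and Morris [20] relate a variant of Weisfeiler–Leman refinement to first-order SDP solvers. These works do not determine how many rounds are needed for a given accuracy. As for general upper bounds, the method of [4] attains relative accuracy $\varepsilon$ with $O(n^2\varepsilon^{-2}\log n)$ matrix exponentials.

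We define a class of *two-block methods*, which contains the methods of [15, 19, 22]. Its members are deterministic and do not use the vertex labels. We prove the following bounds on the number of iterations needed for relative accuracy $\varepsilon$.

a) For $n^{-1/2}\le\varepsilon\le\ln n$, every two-block method needs $(n/\varepsilon)^{1/3}2^{-O(\sqrt{\log n})}$ iterations on some Cayley graph with at most $n$ vertices (Theorem 4.6).

b) For $0<\varepsilon\le1$, $O((n/\varepsilon)^{1/3}\log n)$ iterations suffice on vertex-transitive graphs. On arbitrary graphs, $O(n^{1/3}\varepsilon^{-1}\log n)$ iterations suffice if the vertex orbits are given (Theorem 5.3). An iteration here consists of polynomially many matrix operations.

c) For $0<\varepsilon\le1$, $\tilde O(n^{1/2}\varepsilon^{-5/2})$ iterations suffice on arbitrary graphs, without the orbits and with one eigendecomposition per iteration (Theorem 6.2).

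Statements a) and b) are the main result. They identify the exponent $1/3$ exactly and, on vertex-transitive graphs, the whole trade-off between size and accuracy in the range $n^{-1/2}\le\varepsilon\le1$.

Section 2 recalls duality for (1) and some facts on matrix algebras. Section 3 defines two-block methods. Section 4 proves the lower bound, and Section 5 the matching upper bounds. Section 6 describes the dynamically scaled method. Section 7 lists what remains open.

## 2 Duality and matrix algebras

This section collects the standard facts used later.

Let $\mathcal K^*$ be the dual cone of $\mathcal K$. Its members are arbitrary on the edges. Elsewhere they are zero for $\theta$ and nonnegative for $\theta_+$. By conic duality,

$$\vartheta(G)=\min\{\lambda:\ S\succeq0,\ S\in\mathcal D(\lambda)\},\qquad \mathcal D(\lambda):=\{S:\lambda I-J-S\in\mathcal K^*\}.\tag{2}$$

A *partition space* is the span of the indicator matrices of a partition of the ordered vertex pairs, where the partition is stable under transposition. The orthogonal projection onto it averages over each class. If the space contains $I$ and $A$, this projection preserves $\mathcal K$ and $\mathcal K^*$.

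The following facts can be found in [2] and [9, Chapter 2].

**Proposition 2.1.** *Let $\mathcal A\subseteq\mathcal A'$ be unital $*$-subalgebras of $\mathbb C^{n\times n}$, and let $E$ be the orthogonal projection onto $\mathcal A$. Then:*

*a) $E$ preserves positive semidefiniteness, and $E(BZC)=BE(Z)C$ for $B,C\in\mathcal A$;*

*b) the range of each minimal central projection $P_a$ of $\mathcal A$ can be identified with $\mathbb C^{d_a}\otimes\mathbb C^{m_a}$ so that $\mathcal AP_a=\mathbb C^{d_a\times d_a}\otimes I$;*

*c) if $P_b'$ and $m_b'$ are the corresponding data of $\mathcal A'$, and $\nu_{ab}$ is the multiplicity of the $a$-th irreducible $\mathcal A$-module in the $b$-th irreducible $\mathcal A'$-module, then*
$$m_a=\sum_b\nu_{ab}m_b',\qquad E(P_b')P_a=\frac{\nu_{ab}m_b'}{m_a}P_a;$$

*d) $P_aP_b'\neq0$ if and only if $\nu_{ab}\ge1$. If $\nu_{ab}=1$, then $P_aP_b'\mathcal A'P_aP_b'=\mathcal AP_aP_b'$.*

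## 3 The two-block framework

This section defines the methods to which our bounds apply. For a vertex set $O$, let $I_O$ be the diagonal matrix of its indicator.

---

**Two-block framework:**

0) Start with a list containing $I$, $J$, $A$, and the matrix $I_O$ for each vertex orbit $O$ of $\operatorname{Aut}(G)$.

1) Perform any finite sequence of the following operations, appending each new matrix to the list.

 - (L) Take a linear combination or a transpose of listed matrices, or read the inner product of two of them.
 - (E) Apply a function $\mathbb R^m\to\mathbb R$ entry by entry to $m$ listed matrices, or read the multiset of entries of one of them.
 - (S) Multiply two listed matrices, apply a function $\mathbb R\to\mathbb R$ to the spectrum of a symmetric one, or read its eigenvalues.

2) Output a number $\hat\vartheta$.

Each choice, and the output, is an arbitrary function of the numbers read so far.

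---

An *iteration* is a maximal run of operations that contains an operation (S) and no operation (E). The method is *$\varepsilon$-accurate* on $G$ if $\vartheta(G)\le\hat\vartheta\le(1+\varepsilon)\vartheta(G)$.

We make three observations. First, Algorithm 1 of [15], applied to (1) from a point in the span of $I,J,A$, is a two-block method. Its two projections use (S) and (E), respectively, and its stepsize and scaling rules use only norms and inner products. The same holds for [19, 22], and for restarted, anchored or extrapolated variants. It also holds for the Newton-CG method of [23] without preconditioning, if each CG step is counted as an iteration.

Second, every listed matrix is invariant under $\operatorname{Aut}(G)$. So every diagonal scaling that a method could compute is constant on the orbits, and supplying the $I_O$ amounts to not charging for the search for such a scaling. On a vertex-transitive graph it supplies nothing.

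Third, the framework excludes random starting matrices, and also the factorization of systems indexed by the edges, as in interior-point methods.

## 4 A lower bound on Cayley graphs

This section constructs two Cayley graphs that have different values of $\vartheta$ but look alike for many iterations. As in [3, 8], they differ by a parity twist. The twist is carried along chains, one position per iteration. The main difficulty is to make the values differ by a constant factor while using only about $k^3$ vertices for chains of length $k$.

### 4.1 Graphs defined by partial bilinear forms

Let $V$ and $W$ be finite vector spaces over $\mathbb F_2$. We call their elements *rows* and *columns*. Suppose that each row $a$ comes with a subspace $W_a\subseteq W$ and a linear form $\sigma_a$ on $W_a$, where $W_0=W$ and $\sigma_0=0$.

Let $G_\sigma$ be the Cayley graph on $V\times W^*$ in which distinct vertices with difference $(a,b)$ are nonadjacent exactly when $b|_{W_a}=\sigma_a$. Let $G_0$ be the graph obtained by replacing every $\sigma_a$ by $0$. Since $V\times\{0\}$ is stable in $G_0$,

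$$\theta_+(G_0)\ge|V|.\tag{3}$$

Let $M_{a,c}$ be the symmetric matrix whose entry at two vertices with difference $(a',b)$ is $(-1)^{b(c)}$ if $a'=a$, and $0$ otherwise. These matrices are orthogonal and have equal norms. They satisfy

$$M_{a,c}\circ M_{a',c'}=\delta_{aa'}M_{a,c+c'},\qquad M_{a,c}M_{a',c'}=|W|\,\delta_{cc'}M_{a+a',c}.\tag{4}$$

Consider a set $P\subseteq V\times W$ with a function $T:P\to\mathbb F_2$. Call $P$ *row-closed* if every section $\{c:(a,c)\in P\}$ is a subspace on which $T$ is linear. Define *column-closed* symmetrically. (Sets with both kinds of linear sections are the transverse sets of [10].)

**Lemma 4.1.** *Let $P_0\subseteq\dots\subseteq P_{2k+1}$ carry a common function $T$. Assume that $P_0=\{(a,c):c\in W_a\}$ and that $T(a,c)=\sigma_a(c)$ on $P_0$. Assume also that $P_i$ is row-closed for even $i$ and column-closed for odd $i$. If a two-block method stops within $k$ iterations on one of $G_0$, $G_\sigma$, then it gives the same output on both.*

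*Proof.* Let $\mathcal L_i$ be the span of the $M_{a,c}$ with $(a,c)\in P_i$. Define an isometry $\Gamma$ by $\Gamma M_{a,c}=(-1)^{T(a,c)}M_{a,c}$. We have $I=|W|^{-1}\sum_cM_{0,c}$ and $J=\sum_aM_{a,0}$, and the adjacency matrix of $G_\sigma$ is

$$J-\sum_a|W_a|^{-1}\sum_{c\in W_a}(-1)^{\sigma_a(c)}M_{a,c}.$$

Hence the initial list for $G_0$ lies in $\mathcal L_0$, and $\Gamma$ maps it to the initial list for $G_\sigma$.

By (4), for even $i$ the space $\mathcal L_i$ is closed under $\circ$, and $\Gamma$ preserves this product on it. For odd $i$ the same holds for the matrix product. On finitely many entries or eigenvalues, any function agrees with a polynomial. Multisets of entries or eigenvalues are determined by their power sums, which are inner products with $J$ or $I$.

By induction, the two runs read the same numbers and make the same choices, and $\Gamma$ maps one list to the other. The first list lies in $\mathcal L_{2i-1}$ during iteration $i$, and in $\mathcal L_{2i}$ until the next iteration begins. □

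For a probability measure $\mu$ on $V$, write $\mu(f)$ for the mean of a function $f$.

**Lemma 4.2.** *There are functions $f_c:V\to\mathbb R$, $c\in W$, and a probability distribution $\pi$ on the characters of $V$ such that:*

*a) $f_0=\sum_\chi\pi(\chi)\chi$ and $\theta(G_\sigma)=|V|\,\pi(1)$;*

*b) $f_{c+c'}(a)=(-1)^{\sigma_a(c')}f_c(a)$ whenever $c'\in W_a$;*

*c) if $V'$ is a subspace with $c\in W_a$ and $\sigma_a(c)=0$ for all $a\in V'$, and $\mu,\mu'$ are probability measures on one coset of $V'$, then*
$$|\mu(f_c)-\mu'(f_c)|\le\sum_\chi\pi(\chi)\,|\mu(\chi)-\mu'(\chi)|.$$

*Proof.* By averaging, the $\theta$-problem has a translation-invariant optimal solution
$$X=|V|^{-1}|W|^{-2}\sum_{a,c}f_c(a)M_{a,c}.$$
The edge constraints give b). Together with $\operatorname{tr}X=1$, they give $f_c(0)=1$ for all $c$. Since $X\succeq0$, each $f_c$ is positive definite, so $f_c=\sum_\chi\pi_c(\chi)\chi$ for a probability distribution $\pi_c$. Set $\pi=\pi_0$. Then $\langle J,X\rangle=\sum_af_0(a)=|V|\pi(1)$.

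In c), the functions $f_c$ and $f_0$ agree on $V'$ by b). So $\chi|_{V'}$ has the same law under $\pi_c$ as under $\pi$. The claim follows because $|\mu(\chi)-\mu'(\chi)|$ depends only on $\chi|_{V'}$. □

### 4.2 The construction

Fix integers $j\ge5$ and $0\le d\le j-1$, and put $s=8^j$. Let $\mathbb F$ be the field with $s$ elements, $\operatorname{Tr}$ its trace to $\mathbb F_2$, and $\mathcal R=\mathbb F[z]/(z^j)$. For $x\in\mathcal R$, let $x_m$ be the coefficient of $z^m$ and $v(x)$ the $z$-adic valuation. Let $t^{[e]}$ be obtained by raising each coefficient of $t$ to the power $e$. Comparing valuations gives

$$tx\equiv ux\pmod{z^l}\quad\Longrightarrow\quad t^{[e]}x\equiv u^{[e]}x\pmod{z^l}.\tag{5}$$

Define

$$V=\{a=(x,y,h,g):\ x,y\in\mathcal R,\ \deg x\le d,\ h=(h_4,\dots,h_{j-1})\in\mathbb F_2^{j-4},\ g\in\mathbb F\},$$
$$W=\{c=(p,q,\ell):\ p\in\mathbb F_2[z],\ \deg p\le j-4,\ q\in\mathcal R,\ \ell\in\mathbb F^3\}.$$

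Then

$$|V||W|\le s^{2j+d+6}.\tag{6}$$

The chains will run through the lines $y=tx$ as the *slope* $t\in\mathcal R$ varies. The coordinates $h$ and $g$ keep the links between these lines disjoint. We twist them by the slope, setting

$$h^t_m(a)=h_m+\operatorname{Tr}\big((t^{[2]}x)_{m-1}\big),\qquad g^t_l(a)=g+(t^{[3]}x)_{l-1}.$$

**Rows with $x_0=0$.** These form a subspace $V^\circ$. Let $V_j(t)=\{a\in V^\circ:y=tx\}$. For $4\le l<j$, let

$$V_l(t)=\{a\in V^\circ:\ y\equiv tx\ (\mathrm{mod}\ z^l),\ \ h^t_m(a)=0\ (4\le m\le l),\ \ g^t_l(a)=0\}.$$

Call $a$ *$l$-good* if $a\in V_l(t)$ for some $t$. For a column $(p,q,\ell)$, let $\Lambda(p)=\{l:p_{j-l}=1\}$. For $a\in V^\circ$, set $\sigma_a=0$ and

$$W_a=\{(p,q,\ell):\ py=qx,\ \text{ and $a$ is $l$-good for all } l\in\Lambda(p)\}.$$

This is a subspace, and $W_0=W$. Let $V(c)=\{a\in V^\circ:c\in W_a\}$.

**Chains.** Order $\mathbb F$ arbitrarily, and order the slopes lexicographically with $t_0$ most significant. A *ball of depth $i$* is a residue class modulo $z^i$; it is an interval in this order.

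There is one chain for each $\xi\in\mathbb F\setminus\{0\}$ and each ball of depth $4$. The chain lists the slopes of the ball in order, with a *leaf* for each slope and a *jump* between any two consecutive slopes. Each of these members has a column $c$ and a set of rows $C(c)$.

- The leaf of slope $t$ has $c=(1,t,(\xi,0,0))$ and $C(c)=\{a:x_0=\xi,\ y=tx\}$.
- The jump from $t$ to $t'$ has *level* $l=v(t-t')\in\{4,\dots,j-1\}$. Its column is $c=(z^{j-l},z^{j-l}t,(0,\xi,t_l))$, and
$$C(c)=\{a:\ x_0=\xi,\ y\equiv tx\ (\mathrm{mod}\ z^l),\ h^t_m(a)=0\ (4\le m<l),\ h^t_l(a)=1,\ g^t_l(a)=t_l\}.$$

**Lemma 4.3.** *The following statements hold:*

*a) $V(c)$ is a subspace for every $c\in W$;*

*b) for every member of a chain, $C(c)$ is a coset of $V(c)$ disjoint from $V^\circ$;*

*c) the sets $C(c)$ of the leaves partition $V\setminus V^\circ$, and those of the jumps are pairwise disjoint;*

*d) the sets of consecutive members meet, and whenever the sets of a leaf $c$ and a jump $c'$ meet, their intersection is a coset of $V(c+c')$;*

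*e) the columns of the members and the sums $c+c'$ in d) are nonzero and pairwise distinct.*

*Proof.* If $p=0$, then $V(c)=\{a\in V^\circ:qx=0\}$. Otherwise let $l^*=\max\Lambda(p)=j-v(p)$. If $q=pt$ for some $t$, then $py=qx$ means $y\equiv tx\pmod{z^{l^*}}$. Hence (5) gives

$$V(c)=\bigcap_{l\in\Lambda(p)}V_l(t).\tag{7}$$

The remaining case is $v(q)<v(p)$. An $l^*$-good row has $py=pux$ for some $u$, so for such a row $py=qx$ is equivalent to $qx=0$. This forces $x\equiv0\pmod{z^{l^*}}$, and therefore
$$V(c)=\{a:qx=0\}\cap\bigcap_{l\in\Lambda(p)}V_l(0).$$
This proves a), and b) follows from (7).

If $x_0\ne0$, then $x$ is a unit and the row has a unique slope $t=y/x$. If the row lies in the set of a jump, then $\xi=x_0$, the level is the first $l$ with $h^t_l(a)=1$, and the jump is determined by $t\bmod z^l$ and $g^t_l(a)$. This proves c).

A leaf of slope $t$ meets a jump of level $l$ starting at $u$ exactly when they have the same $\xi$ and $t\equiv u\pmod{z^l}$. In that case the sum of their columns is
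$$\big(1+z^{j-l},\ (1+z^{j-l})t,\ (\xi,\xi,u_l)\big).$$
Now d) follows from (7). Since $1+z^{j-l}$ is a unit, the sum determines both members, and e) follows. □

**Rows with $x_0\neq0$.** Write the columns of a chain as $c_1,\dots,c_N$, where $N=2s^{j-4}-1$, and put $c_0=c_{N+1}=0$. Its *cells* are

$$A_0=C(c_1),\qquad A_i=C(c_i)\cap C(c_{i+1})\ \ (0<i<N),\qquad A_N=C(c_N).$$

For $a\notin V^\circ$, let $W_a$ be spanned by the columns $c_i+c_{i+1}$ for which $a\in A_i$. Set $\sigma_a(c_i+c_{i+1})=1$ if $i=N$, and $0$ otherwise. By Lemma 4.3 there are at most two such generators, and they are independent. This completes the definition of $G_0$ and $G_\sigma$.

**Lemma 4.4.** *The hypothesis of Lemma 4.1 holds with $k=s^{j-4}-3$.*

*Proof.* Let $K_i$ consist of the first $i$ and the last $i$ columns of every chain. On $K_{k+2}$, put $\tau=0$ on the initial segments and $\tau=1$ on the final ones. Since $2k+4<N$, consecutive members that both lie in $K_{k+2}$ have the same value of $\tau$.

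The section of $P_{2i}$ at $a\in V^\circ$ is $W_a$, with $T=0$. At $a\notin V^\circ$, it is the span of $W_a$ and the columns $c\in K_{i+1}$ with $a\in C(c)$. Further, let

$$P_{2i+1}=P_{2i}\cup\{(a,c):c\in K_{i+2},\ a\in C(c)\}.$$

A row $a\notin V^\circ$ lies in the set of one leaf $c$ and of at most one jump $c'$. So its sections lie in $\{0,c,c',c+c'\}$. A member's column occurs in the section of $P_{2i}$ only if it belongs to $K_{i+1}$ or is consecutive to a member of $K_{i+1}$. In both cases it belongs to $K_{i+2}$.

Let $T$ equal $\tau$ on members' columns. Let $T(a,c+c')$ be $0$ if the two members are consecutive, and $\tau(c)+\tau(c')$ otherwise. Then $T$ extends $\sigma$, and $P_{2i}$ is row-closed.

Now consider the section of $P_{2i+1}$ at a nonzero column. Its part in $V^\circ$ is the subspace of Lemma 4.3(a), and $T=0$ there. By Lemma 4.3(b, d, e), the rest is either empty or one whole coset of that subspace, on which $T$ is constant. Over $\mathbb F_2$, this makes the section a subspace and $T$ linear on it. The section at the zero column is $V$, with $T=0$. So $P_{2i+1}$ is column-closed. □

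### 4.3 The gap between the two values

Let $\mu_i$ be the uniform measure on the cell $A_i$. The next result shows that each character of $V$ notices few steps of an average chain.

**Lemma 4.5.** *Let $\delta=s^{d+2-j}$. For every $\xi\neq0$ and every character $\chi$, the average of $\sum_{i=1}^N|\mu_{i-1}(\chi)-\mu_i(\chi)|$ over the $s^4$ chains with this $\xi$ is at most $1/\delta$.*

*Proof.* Give each cell the slope of its leaf and the level of its jump. The end cells $A_0$ and $A_N$ get level $0$. A ball of depth $i\ge4$ contains at most $2s$ cells of level at most $i$: two for each of its $s-1$ jumps of level $i$ (if $i<j$), together with its first and last cells.

Write $\chi(a)=(-1)^{e(a)}$, where

$$e(a)=\operatorname{Tr}\Big(\sum_bu_bx_b+\sum_mw_my_m+\gamma g\Big)+\sum_m\eta_mh_m,$$

and put $\eta_m=0$ outside $4\le m\le j-1$. Consider a cell of slope $t$ and level $l$. The mean of $\chi$ on it is $0$ or $\pm1$. It is $0$ unless $\eta_m=0$ for all $m>l$. If $l=0$, it is also $0$ unless $\gamma=0$. When these conditions hold, substituting the equations of the cell gives

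$$e(a)=\eta_l+\kappa+\operatorname{Tr}\sum_{b=0}^dx_b\Big(u_b+\sum_{m\ge b}\varphi_m(t_{m-b})\Big).\tag{8}$$

Here $\kappa$ is constant on the cell and vanishes if $\gamma=0$, and

$$\varphi_m(\zeta)=w_m\zeta+\eta_{m+1}\zeta^2+\mathbf 1_{\{m=l-1\}}\gamma\zeta^3.$$

Let $i$ be the least nonnegative integer such that $\varphi_m=0$ for all $m\ge i$. A nonzero mean requires the coefficients of $x_1,\dots,x_d$ in (8) to vanish. For $1\le b\le\min\{d,i-1\}$, the $b$-th equation leaves at most three values for $t_{i-1-b}$ once the earlier coefficients of $t$ are fixed. Hence $t$ lies in one of at most $B:=3^js^{j-d}$ balls of depth $i$. We call these balls *active*.

Suppose that $\gamma\ne0$. End cells have mean zero, and for each level $l\ge4$ we have $i\ge l$. So at most $2sjB$ cells have nonzero mean, and the total variation over all the chains is at most $4sjB$.

Suppose that $\gamma=0$. Then the $\varphi_m$ do not depend on the level, and $\eta_m=0$ for $m>i$. If $i<4$, then $\eta=0$ and the mean is constant along each chain. If $i\ge4$, then (8) shows that all cells of level greater than $i$ in one ball of depth $i$ have the same mean. Consecutive cells in different balls have level less than $i$. So whenever consecutive cells have different means, one of them has level at most $i$ and lies in an active ball. There are at most $2sB$ such cells, and each contributes at most $4$.

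In both cases the total is at most $8sjB\le s^{j-d+2}$, because $8j3^j\le8^j$. Dividing by $s^4$ finishes the proof. □

**Theorem 4.6.** *There is a constant $C$ such that the following holds for all large $n$ and all $n^{-1/2}\le\varepsilon\le\ln n$. There are two Cayley graphs $G_0,G_\sigma$ with at most $n$ vertices such that $\theta_+(G_0)>(1+\varepsilon)\theta(G_\sigma)$. Every two-block method that is $\varepsilon$-accurate on both needs at least*
$$(n/\varepsilon)^{1/3}\,2^{-C\sqrt{\log n}}$$
*iterations on each of them.*

*Proof.* Fix a chain. By Lemma 4.2(b), $f_{c_{i+1}}=f_{c_i}$ on $A_i$ for $i<N$, while $f_{c_N}=-f_0$ on $A_N$. Both $A_{i-1}$ and $A_i$ lie in the coset $C(c_i)$. Telescoping and Lemma 4.2(c) give

$$\mu_0(f_0)+\mu_N(f_0)=\sum_{i=1}^N\big(\mu_{i-1}(f_{c_i})-\mu_i(f_{c_i})\big)\le\sum_{\chi\ne1}\pi(\chi)\sum_{i=1}^N|\mu_{i-1}(\chi)-\mu_i(\chi)|.$$

We average this over all chains. By Lemma 4.5, the right side becomes at most $(1-\pi(1))/\delta$.

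For a fixed ball, the average of $\mu_0$ over $\xi$ is uniform on a group $\{y=tx\}$ with a subgroup of index $s$ removed. Every character has mean at least $-1/(s-1)$ under such a measure. The same is true for $\mu_N$. Therefore

$$2\pi(1)-\frac{2(1-\pi(1))}{s-1}\le\frac{1-\pi(1)}{\delta}.$$

Since $\delta\le s$, this gives $\pi(1)\le(1+\delta/2)^{-1}$. By (3) and Lemma 4.2(a),

$$\theta_+(G_0)\ge(1+\delta/2)\,\theta(G_\sigma).$$

It remains to choose the parameters. Put $K=(n/\varepsilon)^{1/3}$, so that $K\le\sqrt n$. Let $j$ be the largest integer with $s^{j+3}\le K$. Then $j=\Theta(\sqrt{\log n})$ and $s^{j-4}\ge K8^{-9j-4}$. Let $d$ be the least value with $\delta>2\varepsilon$. It exists because $s>2\ln n$ for large $n$.

If $d=0$, then (6) bounds the number of vertices by $s^{2j+6}\le K^2\le n$. Otherwise $\delta\le2s\varepsilon$, and the bound is $\delta s^{3j+4}\le\varepsilon K^3=n$.

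By Lemmas 4.1 and 4.4, a method that stops within $s^{j-4}-3$ iterations gives the same output on both graphs. This output cannot be $\varepsilon$-accurate for both. □

The obstruction also applies to a method whose parameters are tuned with full knowledge of $G_0$. The map $\Gamma$ of Lemma 4.1 sends any feasible matrix produced for $G_0$ within $k$ iterations to a feasible matrix for $G_\sigma$ with the same objective value.

## 5 Matching upper bounds

This section shows that the first $k$ rounds of walk refinement already contain nearly optimal primal and dual solutions when $k$ is about $n^{1/3}$. Throughout, *invariant* means invariant under $\operatorname{Aut}(G)$. An invariant matrix has a constant diagonal on each orbit.

Classify the vertex pairs by the orbits of their two ends and by whether the ends are equal, adjacent or nonadjacent. Let $\mathcal B_0$ be the resulting partition space. For $t\ge1$, let $\mathcal A_t$ be the algebra generated by $\mathcal B_{t-1}$, and let $\mathcal B_t$ be the smallest partition space containing $\mathcal A_t$. Let $E_t$ and $F_t$ be the orthogonal projections onto $\mathcal A_t$ and $\mathcal B_t$. Both commute with multiplication by each $I_O$. We complexify the algebras when applying Proposition 2.1.

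Fix positive weights $z_i$ that are constant on the orbits, and write $z(O)=\sum_{i\in O}z_i$. We measure the progress of round $t$ in two ways.

For the entrywise side, let $c_t(i,j)$ be the size of the class of $(i,j)$ in $\mathcal B_t$. Put

$$\omega^t_{ij}=1-\frac{c_{t+1}(i,j)}{c_{t-1}(i,j)},\qquad \ell_t(i)=\sum_jz_j\omega^t_{ij}.$$

The matrix $\omega^t$ is symmetric. A class has equally many pairs in each column that it meets, so the ratio can be computed within one column.

For the spectral side, let $\Pi_{t,i}$ be the orthogonal projection onto the subspace $\mathcal A_te_i$. Put

$$\Phi_t=\sum_iz_i\Pi_{t,i},\qquad R_t=I-\Phi_t\Phi_{t+1}^{-1}.$$

Let $i$ belong to the orbit $O$. By invariance, $B\mapsto|O|^{1/2}Be_i$ is an isometry from $\mathcal A_tI_O$ onto $\mathcal A_te_i$. So $|O|^{-1}\sum_{i\in O}\Pi_{t,i}=\sum BB^*$, where $B$ runs over an orthonormal basis of $\mathcal A_tI_O$. Taking matrix units as the basis gives

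$$\Phi_t=\sum_a\frac{w_a}{m_a}P_a,\qquad w_a=\sum_Oz(O)\,d_{a,O},\tag{9}$$

where $d_{a,O}$ is the rank of $I_O$ on $\mathbb C^{d_a}$. Thus $\Phi_t$ is central in $\mathcal A_t$, and all the $\Phi_t$ commute. They increase with $t$ and lie between $(\min_iz_i)I$ and $\|z\|_1I$. Using $1-x\le\ln(1/x)$ and telescoping, we obtain

$$\sum_tR_t\preceq\ln\Big(\frac{\|z\|_1}{\min_iz_i}\Big)I,\qquad\sum_t\ell_t(i)\le2\|z\|_1\ln n.\tag{10}$$

In the next two lemmas $t$ is fixed. We drop it from the notation and use primes for round $t+1$. Let $U$ be a nonempty union of orbits, and put

$$\Theta_i=\Pi_i'-\Pi_i,\qquad\Psi_U=\sum_{i\in U}z_i\Theta_i,\qquad\beta=\max_{i\in U}\ell(i).$$

The first lemma links the two measures of progress.

**Lemma 5.1.** *$I_U\Psi_UI_U\preceq4\beta R$.*

*Proof.* The range of $\Theta_i$ lies in $\mathcal B_{t+1}e_i$ and is orthogonal to $\mathcal B_{t-1}e_i$. Suppose that a class of $\mathcal B_{t-1}$ in column $i$ splits into parts with relative sizes $f_r$, on which a vector has means $\bar x_r$. The variance of these means is
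$$\tfrac12\sum_{r\neq r'}f_rf_{r'}|\bar x_r-\bar x_{r'}|^2\le2\sum_rf_r(1-f_r)|\bar x_r|^2.$$
It follows that

$$\Theta_i\preceq2\operatorname{Diag}(\omega_{i1},\dots,\omega_{in}),\qquad\Phi'-\Phi\preceq2\operatorname{Diag}(\ell).\tag{11}$$

By the computation leading to (9), the matrices $\Phi$, $\Phi'$ and $\Psi_U$ act as scalars on each block $P_aP_b'$. These blocks commute with $I_U$. It suffices to consider a block with $I_UP_aP_b'\ne0$ and $\Psi_UP_aP_b'\neq0$. On it, $\Phi'-\Phi\le2\beta$ by (11). We claim that $\Phi\le2\beta$ on it as well.

Some $i\in U$ has $\Theta_iP_a\ne0$. The range of $\Theta_i$ is an $\mathcal A$-module, so it contains $\mathbb C^{d_a}\otimes\zeta$ for a unit vector $\zeta\in\mathbb C^{m_a}$. Let $\Pi$ be the projection onto this subspace.

For $j$ in an orbit $O$, write $P_ae_j=\sum_\alpha e_\alpha\otimes\zeta_\alpha$, where the $e_\alpha$ are an orthonormal basis of the range of $I_O$ in $\mathbb C^{d_a}$. The inner products of the $\zeta_\alpha$ are diagonal entries of matrix units of $\mathcal A$, and these are constant on $O$. Hence the $\zeta_\alpha$ are orthogonal, with squared norm $m_a/|O|$. Bessel's inequality gives $\Pi_{jj}\le m_a/|O|$. By (11),

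$$d_{a,O}=\operatorname{tr}(I_O\Pi\,\Theta_i)\le\frac{2m_a}{|O|}\sum_{j\in O}\omega_{ij}.$$

Multiplying by $z(O)/m_a$ and summing over $O$ gives $w_a/m_a\le2\ell(i)\le2\beta$, as claimed.

So $\Phi'\le4\beta$ on the block, and there $\Psi_U\le\Phi'-\Phi=\Phi'R\le4\beta R$. □

The next bound is a product of three quantities, each of which is summable over the rounds. This is the source of the exponent $1/3$.

**Lemma 5.2.** *Let $Z\succeq0$ be invariant, and put $r(i)=(RZ)_{ii}$. Then $r(i)\ge0$. With $\alpha=\max_{i\in U}r(i)/z_i$ and $\gamma=\sum_ir(i)$,*
$$\|I_U(E'Z-EZ)I_U\|^2\le200\,\alpha\beta\gamma.$$

*Proof.* For $i\in O$ we have $r(i)=\operatorname{tr}(R\,I_OZI_O)/|O|\ge0$. This number does not change when $Z$ is replaced by $E'Z$, so we may assume that $Z\in\mathcal A'$.

On a nonzero block $P_aP_b'$, the matrix $I-R$ equals $(w_a/w_b')(m_b'/m_a)$. We have $w_b'=\sum_a\nu_{ab}w_a$ and $m_a=\sum_b\nu_{ab}m_b'$. Call the block *heavy* if this product exceeds $1/2$. Then both factors exceed $1/2$. So $\nu_{ab}=1$, and no other heavy block has the same $a$ or the same $b$.

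Let $H$ be the sum of the heavy blocks and $Q=I-H$, so that $Q\preceq2R$. For a heavy block, Proposition 2.1(d) gives $P_aP_b'ZP_aP_b'=Z_aP_b'$ with $0\preceq Z_a\in\mathcal AP_a$. Its image under $E$ is $\kappa_aZ_a$, where $\kappa_a=m_b'/m_a$. Also $E(HZQ)=0$, because $H$ commutes with $\mathcal A$. Therefore

$$Z-EZ=HZQ+QZH+N_1-N_2,\tag{12}$$

where, with sums over the heavy blocks,

$$N_1=QZQ+\sum(1-\kappa_a)Z_aP_b'\succeq0,\qquad N_2=E(QZQ)+\sum\kappa_aZ_a(I-P_b')\succeq0.$$

On a heavy block, $1-\kappa_a\le R$. Hence $\operatorname{tr}(I_ON_1)\le2\operatorname{tr}(I_ORZ)$ for every orbit $O$. By (12), $N_1$ and $N_2$ have the same trace on each orbit. So the $i$-th diagonal entries of $QZQ$, $N_1$ and $N_2$ are all at most $2r(i)$.

Let $\Delta=I_U(Z-EZ)I_U$. This matrix lies in $\mathcal A'$ and is orthogonal to $\mathcal A$, so $\Delta e_i=I_U\Theta_i\Delta e_i$. Let $M_1,M_2$ be matrices with $\|M_2e_i\|^2\le2r(i)$ for all $i$. The Cauchy–Schwarz inequality and Lemma 5.1 give

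$$|\langle\Delta,M_1^*M_2\rangle|\le\sum_{i\in U}\|\Delta e_i\|\,\|M_1I_U\Theta_i\|\sqrt{2\alpha z_i}\le\|\Delta\|\sqrt{8\alpha\beta\operatorname{tr}(M_1^*M_1R)}.$$

For $(M_1,M_2)=(Z^{1/2}H,Z^{1/2}Q)$, the trace is at most $\gamma$. The term $QZH$ is the adjoint of $HZQ$ and obeys the same bound. For $M_1=M_2=N_1^{1/2}$ or $N_2^{1/2}$, the trace is at most $2\gamma$. Since $\|\Delta\|^2=\langle\Delta,Z-EZ\rangle$, identity (12) yields $\|\Delta\|\le(2\sqrt8+8)\sqrt{\alpha\beta\gamma}$. □

Let $v_k$ and $u_k$ be the optimal values of (1) and (2) when the matrix variable is restricted to $\mathcal B_k$. Clearly $1\le v_k\le\vartheta(G)\le u_k$.

**Theorem 5.3.** *There is a constant $C$ such that, for every $0<\varepsilon\le1$, we have $u_k\le(1+\varepsilon)v_k$ in each of the following cases:*

*a) $G$ is vertex-transitive and $k\ge C(n/\varepsilon)^{1/3}\ln n$;*

*b) $G$ is arbitrary and $k\ge Cn^{1/3}\varepsilon^{-1}\ln n$.*

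*In these cases, a two-block method (which is given the orbits) produces in $k+2$ iterations feasible solutions of (1) and (2) whose values are within a factor $1+\varepsilon$ of each other.*

*Proof.* Write $u=u_k$ and $v=v_k$. Conic duality for the two restricted problems gives

$$u=\max\{\langle J,X\rangle:X\succeq0,\ \operatorname{tr}X=1,\ F_kX\in\mathcal K\},\qquad v=\min\{\lambda:S\succeq0,\ F_kS\in\mathcal D(\lambda)\}.$$

There is no duality gap, because $S=(n+1)I-J$ is positive definite and feasible in both minimization problems. The optima are attained by compactness. By averaging, we choose invariant optimal $X$ and $S$. Then $S_{ii}\le v$. Put $p_i=X_{ii}$.

If $D$ is diagonal and constant on the orbits, then $\langle J,DXD\rangle\le u\operatorname{tr}(D^2X)$, with equality at $D=I$. Differentiating gives $\mathbf 1_O^TX\mathbf 1=u\,p(O)$. By the Cauchy–Schwarz inequality, $\langle J,I_UXI_U\rangle\ge u\,p(U)^2$ for every union of orbits $U$.

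For $1\le t\le k$, the matrices $E_tX$ and $E_tS$ are positive semidefinite, while $F_tX\in\mathcal K$ and $F_tS\in\mathcal D(v)$. Hence

$$\langle I_U(E_tX)I_U,E_tS\rangle\ge0,\qquad\langle I_U(F_tX)I_U,F_tS\rangle\le v\,p(U)-u\,p(U)^2.\tag{13}$$

Choose $z_i=(p_i+1/n)^{1/2}$, so that $\|z\|_1\le\sqrt{2n}$ and $\min_iz_i\ge n^{-1/2}$. With $D=\operatorname{Diag}(z)^{1/2}$, put $Z^1=D^{-1}XD^{-1}$ and $Z^2=DSD/v$. Both have diagonal at most $z$.

The map $F_t-E_t$ is an orthogonal projection whose range lies in that of $E_{t+1}-E_t$. So subtracting the two relations in (13) gives

$$p(U)\big(u\,p(U)-v\big)\le v\prod_{m=1}^2\big\|I_U(E_{t+1}Z^m-E_tZ^m)I_U\big\|.\tag{14}$$

Let $L=\ln(2n)$ and

$$\psi_t(i)=\frac{(R_tZ^1)_{ii}+(R_tZ^2)_{ii}}{z_i}+\frac{\ell_t(i)}{\|z\|_1}.$$

By (10), $\sum_t\psi_t(i)\le4L$ for each $i$. So some $t\le k$ satisfies

$$\sum_i\Big(p_i+\frac{z_i}{\|z\|_1}\Big)\psi_t(i)\le\frac{8L}{k}.$$

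For $0<\delta\le1$, let $U=\{i:\psi_t(i)\le8L/(\delta k)\}$. By Markov's inequality, $p(U)\ge1-\delta$. For both $Z^1$ and $Z^2$, Lemma 5.2 applies with

$$\alpha\le\frac{8L}{\delta k},\qquad\beta\le\frac{8L\|z\|_1}{\delta k},\qquad\gamma\le\frac{8L\|z\|_1}{k}.$$

Thus the right side of (14) is $O\big(vnL^3/(\delta^2k^3)\big)$. Taking $\delta=\varepsilon/4$ proves b). If $G$ is vertex-transitive, then $\psi_t$ is constant, so $U$ contains every vertex even for $\delta=1$. This proves a).

Finally, a method obtains the class matrices of $\mathcal B_0$ after one iteration. Each further iteration builds a basis of $\mathcal A_t$ by multiplication, and operations (E) then give the class matrices of $\mathcal B_t$. A last iteration gives a basis $\{C_\alpha\}$ of $\mathcal A_{k+1}$ and the numbers $\langle BC_\alpha,C_\beta\rangle$ for the class matrices $B$ of $\mathcal B_k$. A symmetric $B\in\mathcal B_k$ is positive semidefinite exactly when the matrix $(\langle BC_\alpha,C_\beta\rangle)$ is. So the numbers read determine both restricted problems, and their solutions are formed by (L). □

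## 6 A dynamically scaled method

This section gives a method that uses no orbits and one eigendecomposition per iteration. The scaling rule of [15] adjusts one parameter according to two residuals. We keep one parameter for each vertex and adjust it, by multiplicative weights [1], according to the residual in that vertex's row.

For a positive probability vector $\pi$, let $D_\pi=\operatorname{Diag}(\pi)$ and $\|S\|_\pi=\|D_\pi^{1/2}SD_\pi^{1/2}\|$. In this norm, the projection $\Pi_+$ onto the semidefinite cone costs one eigendecomposition, and the projection $\Pi_\lambda$ onto $\mathcal D(\lambda)$ is entrywise.

---

**Algorithm 1:** Test of a value $\lambda\ge1$

0) Given $0<\varepsilon\le1/50$, set $w=\mathbf 1$, $T=\lceil\varepsilon^{-1}\ln n\rceil$ and $k=\lceil2n^{1/2}\varepsilon^{-3/2}\rceil$.

1) Set $\pi=(w/\|w\|_1+\mathbf 1/n)/2$ and $Z_0=\lambda I-J$. For $m=1,\dots,k$, compute
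$$X_m=\Pi_+(Z_{m-1}),\qquad S_m=\Pi_\lambda(2X_m-Z_{m-1}),\qquad Z_m=Z_{m-1}+S_m-X_m.$$

2) Set $\Delta=(Z_0-Z_k)/k$ and $\rho_i=\frac{n}{2\varepsilon\lambda}\sum_j\pi_j\Delta_{ij}^2$. If $\sum_i\pi_i\rho_i>\varepsilon$, reject $\lambda$.

3) Multiply each $w_i$ by $1+\min\{\rho_i,1\}$. After $T$ passes, accept $\lambda$; otherwise go to step 1.

---

Let $\mathcal Y$ be the compact convex set of vectors $y$ for which some $Y\succeq yy^T$ satisfies $\operatorname{Diag}(y)-Y\in\mathcal K^*$. We can always arrange that $Y_{ii}=y_i$. For $y>0$, the substitution $Y=D_y(S+J)D_y$ shows that

$$y\in\mathcal Y\iff\operatorname{Diag}(1/y)-J-S\in\mathcal K^*\ \text{ for some }S\succeq0.\tag{15}$$

Hence $\mathbf 1/\vartheta\in\mathcal Y$, and every $y\in\mathcal Y$ has $\min_iy_i\le1/\vartheta$.

The next lemma uses the entropy splitting argument of [6]; a related matrix version appears in [5].

**Lemma 6.1.** *If $\lambda\ge\vartheta/(1-\varepsilon)$, then for each $\pi$ some $S\succeq0$ in $\mathcal D(\lambda)$ satisfies $\|S-Z_0\|_\pi^2\le2\lambda/\varepsilon$.*

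*Proof.* Let $y$ maximize $\sum_i\pi_i\ln y_i$ over the set $(1-\varepsilon)\mathbf 1/\vartheta+\varepsilon\mathcal Y\subseteq\mathcal Y$. Then $y_i\ge1/\lambda$. Optimality gives $\sum_i\pi_iy_i'/y_i\le1/\varepsilon$ for all $y'\in\mathcal Y$.

Write a matrix $Y$ for $y$ as $Y_{ij}=\sqrt{y_iy_j}\langle u_i,u_j\rangle$, with unit vectors $u_i$. For a unit vector $c$, the Gram matrix of the vectors $\langle c,u_i\rangle_+u_i$ shows that $(\langle c,u_i\rangle_+^2)_i\in\mathcal Y$. Applying this to $c$ and $-c$ gives

$$M:=\sum_i\frac{\pi_i}{y_i}u_iu_i^T\preceq\frac2\varepsilon I.$$

The matrix $S=D_y^{-1}YD_y^{-1}-J+\operatorname{Diag}(\lambda-1/y_i)$ is positive semidefinite and lies in $\mathcal D(\lambda)$. Moreover,
$$\|S-Z_0\|_\pi^2\le\|M\|^2\le(2/\varepsilon)\operatorname{tr}M\le2\lambda/\varepsilon.\qquad\square$$

**Theorem 6.2.** *Algorithm 1 accepts every $\lambda\ge\vartheta/(1-\varepsilon)$. If it accepts $\lambda$, then $\vartheta\le(1+23\varepsilon)\lambda$. Consequently, for $0<\varepsilon\le1$, an $\varepsilon$-accurate value is obtained on every graph with*
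$$O\big(n^{1/2}\varepsilon^{-5/2}\log n\cdot\log(2+\varepsilon^{-1}\log n)\big)$$
*iterations, each using at most one eigendecomposition.*

*Proof.* Step 1 is the Douglas–Rachford iteration. It is nonexpansive [13] and fixes the matrix $S$ of Lemma 6.1. So if $\lambda\ge\vartheta/(1-\varepsilon)$, then $\|\Delta\|_\pi^2\le8\lambda/(\varepsilon k^2)$. This gives $\sum_i\pi_i\rho_i\le4n/(\varepsilon k)^2\le\varepsilon$ in every pass.

Now suppose that $\lambda$ is accepted, and consider one pass. We have $\Delta=\bar X-\bar S$, where the averages of the iterates satisfy $\bar X\succeq0$ and $\bar S\in\mathcal D(\lambda)$. Apply the inequality $x\le a+x^2/(4a)$, with $a=\varepsilon\lambda/(2n)$, to $D_\pi^{1/2}\Delta D_\pi^{1/2}$. Since $\pi_i\ge1/(2n)$, we obtain

$$\bar S+\varepsilon\lambda I+N\succeq0,\qquad N:=\frac{n}{2\varepsilon\lambda}\Delta D_\pi\Delta,\qquad N_{ii}=\rho_i.$$

For $\theta$, let $N'=N$. For $\theta_+$, define $N'$ like $N$, with the entries of $\Delta$ replaced by their absolute values. Let $S^*$ be optimal in (2). By the Schur product theorem, the matrix $\bar S+\varepsilon\lambda I+N+N'\circ S^*$ is positive semidefinite. It shows, through (15), that the vector with entries $1/((1+\varepsilon)\lambda+\vartheta\rho_i)$ lies in $\mathcal Y$. Let $\bar y\in\mathcal Y$ be the average of these vectors over the passes.

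Each pass multiplies $\|w\|_1$ by at most $1+2\varepsilon$, so at the end $\|w\|_1\le e^{3\varepsilon T}$. Since $1+x\ge2^x$ on $[0,1]$, the average of $\min\{\rho_i,1\}$ over the passes is at most $5\varepsilon$ for each $i$. Applying the Cauchy–Schwarz inequality to the passes with $\rho_i\le1$ gives

$$\frac1\vartheta\ge\min_i\bar y_i\ge\frac{(1-5\varepsilon)^2}{(1+\varepsilon)\lambda+5\varepsilon\vartheta}.$$

Hence $(1-15\varepsilon)\vartheta\le(1+\varepsilon)\lambda$, which implies the second claim. The last claim follows by bisection over the powers of $1+\varepsilon$ in $[1,2n]$, after dividing $\varepsilon$ by a constant. □

## 7 Concluding remarks

Theorems 4.6 and 5.3 determine the iteration complexity of two-block methods, up to a factor $n^{o(1)}$, in two settings. It is $(n/\varepsilon)^{1/3}$ on vertex-transitive graphs for $n^{-1/2}\le\varepsilon\le1$. It is $n^{1/3}$ on all graphs, with given orbits, for fixed $\varepsilon$. Since $\theta_+(G)$ is the vector chromatic number [11] of the complement of $G$, the same bounds apply to that parameter.

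These results count alternations and are not bounds on running time. Three questions are left open.

1. On general graphs, the dependence on $\varepsilon$ is only located between $\varepsilon^{-1/3}$ and $\varepsilon^{-1}$.
2. If the orbits are not supplied, we only know that the exponent for general graphs lies between $1/3$ and $1/2$.
3. We do not know whether the exponent $1/3$ can be attained with a single eigendecomposition per iteration.
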